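# How Many Copies Does a Non-Reversible Sampler Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reversible walk can often be accelerated by lifting, in which each state is split into copies that remember a direction of travel. We determine the worst-case cost of allowing only $k$ copies. The setting is the lazy walk with uniform stationary distribution on a graph of bounded degree, and speed is measured by the $L^2$ relaxation time. If some lift, of any size, has relaxation time $\tau$, then for every $k\ge2$ some lift with $k$ copies has relaxation time at most $\tau^{k/(k-1)}$, up to a factor polynomial in the degree and in $\log\tau$. The number of states does not enter. The exponent is sharp for every $k$, as shown by a family of very large graphs of degree $2k+3$. In particular, two copies can gain at most a squared logarithm on graphs where three give the full square-root speed-up.

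**Keywords:** Lifted Markov chain, non-reversibility, relaxation time, memory.

## 1 Introduction

Diaconis, Holmes and Neal [9] showed that the diffusive behavior of a random walk on a path disappears when each state is split into two copies, one moving left and one moving right. For spaces with $d$ directions of travel they proposed a "fiber algorithm" with $2^d$ copies, and they identified the search for suitable lines of travel as its main difficulty. Chen, Lovász and Pak [8] then defined lifts of an arbitrary chain, and described the best attainable speed in terms of multicommodity flows. Their lift remembers an entire route. The samplers used in practice often remember a single sign [18].

This leaves open how much of the benefit of lifting survives when memory is limited. We answer this question for the lazy walk with uniform stationary distribution on a graph of bounded degree. Let $\tau_k$ be the smallest $L^2$ relaxation time of a lift with at most $k$ copies of each state, and let $\tau_\infty$ be the smallest for any lift. We show that

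$$\tau_k\ \le\ \tau_\infty^{\,k/(k-1)}\qquad(k\ge2),$$

up to a factor polynomial in the degree and in $\log\tau_\infty$. For each $k$, we also construct graphs of degree $2k+3$ on which this exponent is attained.

The worst-case exponents for two, three and four copies are therefore $2$, $3/2$ and $4/3$. The exponent $2$ is what one gets without lifting at all. No fixed number of copies is adequate for all bounded-degree graphs, but about $\log\tau_\infty$ copies always come within logarithmic factors of the optimum. None of these bounds involves the number of states. This matters in sampling problems, where even the logarithm of that number may exceed the relaxation time.

Section 2 gives the definitions and a way of turning a system of paths into a lift. The upper bound is proved in Section 3 and the lower bound in Section 4. We then discuss related work and the limits of the results.

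## 2 Lifts with a bounded number of copies

Let $G$ be a connected graph on a set $\mathcal X$ of $n\ge2$ vertices, with degrees at most $\Delta$, where $\Delta\ge2$. Parallel edges are allowed and loops are not. The walk $K$ crosses each edge at its current vertex with probability $1/(2\Delta)$, and otherwise holds. Throughout, $c$ and $C$ denote positive absolute constants.

A *lift* is a finite Markov chain $\widetilde K$ with a positive stationary distribution $\widetilde\pi$, together with a map from its states to $\mathcal X$, such that a stationary step of $\widetilde K$ projects to a stationary step of $K$ [8]. The states over $x$ are the *copies* of $x$. We write $X_0,X_1,\ldots$ for the projected process, and use the scaled mass and flow

$$\mu(u)=2\Delta n\,\widetilde\pi(u),\qquad q(u,v)=\mu(u)\widetilde K(u,v).$$

A lift is then a nonnegative matrix $q$ whose row and column sums both equal $\mu$. It has total mass $2\Delta$ over each vertex, and total flow one across each edge in each direction. Flow between two vertices is shared equally among parallel edges.

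As in [11], the *relaxation time* of a lift is defined through the operator norm. It is the least $t\ge1$ such that

$$\|\widetilde K^tf\|\le\tfrac12\|f\|\quad\text{for all $f\in L^2(\widetilde\pi)$ of mean zero.}$$

Let $\tau_k$ be its minimum over lifts with at most $k$ copies of each vertex, and let $\tau_\infty=\min_k\tau_k$. Thus $\tau_1$ is the relaxation time of $K$.

Suppose a lift has relaxation time $\tau$, and let $A\subset\mathcal X$ have at most $n/2$ elements. Applying the definition to the centered indicator of $A$ gives, in stationarity,

$$P\{X_0\in A,\ X_\tau\notin A\}\ \ge\ |A|/(4n). \tag{2.1}$$

At least $\Delta|A|/(2\tau)$ edges must therefore leave $A$.

We use Cheeger's inequality [17] in the following form. Suppose a graph has degrees at most $d$, and at least $\eta|A|$ edges leave every set $A$ containing at most half the vertices. Then every function $g$, with average $\bar g$, satisfies

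$$\sum_x|g(x)-\bar g|^2\le\frac{2d}{\eta^2}\sum_{\text{edges }xy}|g(x)-g(y)|^2 .$$

Together with (2.1), this gives the familiar limit on what lifting can achieve:

$$\tau_1\le C\tau_\infty^2. \tag{2.2}$$

### 2.1 Lifts built from rides

A *ride* is a directed simple path $\gamma$, with start $\gamma^-$, end $\gamma^+$, length $|\gamma|\ge1$, and weight $w(\gamma)>0$. If $x$ is an interior vertex of $\gamma$, the part of $\gamma$ from $x$ onward is a *tail at $x$*. Different rides may have the same tail. Given a family of rides, put

$$\mathcal E(g)=\sum_{\text{edges }xy}|g(x)-g(y)|^2+\sum_\gamma w(\gamma)\,|g(\gamma^+)-g(\gamma^-)|^2 .$$

**Lemma 1** *Let $\omega,\Theta\ge1$, and suppose a family of rides has the following properties.*

*(a) Every vertex has at most $k-1$ distinct tails, and at least half the vertices have at most $k-2$.*

*(b) The rides using any edge have total weight at most $\omega$.*

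*(c) Every ride has length at most $\Theta$, and for every $g$ there is a constant $\bar g$ with*

$$\sum_x|g(x)-\bar g|^2+\sum_\gamma w(\gamma)\,|\gamma|\,|g(\gamma^+)-\bar g|^2\ \le\ \Theta\,\mathcal E(g). \tag{2.3}$$

*Then $\tau_k\le C\Delta\omega\Theta$.*

**Proof:** Put $B=8\Delta\omega\Theta$. The copies of $x$ are a *resting* state, also written $x$, and one *moving* state for each tail at $x$. If there are at most $k-2$ tails, we add a *parked* state.

Each ride carries flow $w(\gamma)/(4\omega)$ from the resting state $\gamma^-$, through its successive tails, to the resting state $\gamma^+$. The remaining flow on each directed edge, which is at least $3/4$, goes between resting states.

A holding flow of at least $\Delta$ is left at each vertex. A parked state is given flow $\Delta/(2B)$ to and from its resting state, and flow $(1-1/B)\Delta/2$ to itself. Any remainder goes from the resting state to itself.

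Inflow equals outflow at moving and parked states, and in total over each vertex, so it does at resting states too. We therefore have a lift with at most $k$ copies. Moving states advance deterministically. Parked states are left with probability $1/B$, and have total stationary probability at least $1/8$.

Let $Q(u,v)=\widetilde\pi(u)\widetilde K(u,v)$. Let $e(u)$ be the first resting state reached from $u$, with $e(x)=x$. By (2.3),

$$\sum_u\widetilde\pi(u)|g(e(u))-\bar g|^2\le B\sum_{x\text{ resting}}\ \sum_vQ(x,v)|g(x)-g(e(v))|^2. \tag{2.4}$$

For a function $\phi$ on the lifted states, let $D=\sum_{u,v}Q(u,v)|\phi(v)-\phi(u)|^2$, and let $D'$ be the part of this sum in which $u$ is moving. Put $\psi(u)=\phi(u)-\phi(e(u))$. The Cauchy–Schwarz inequality along each ride gives

$$\sum_{u\text{ moving}}\widetilde\pi(u)|\psi(u)|^2\le B^2D',\qquad \sum_{x\text{ resting},\ v\text{ moving}}Q(x,v)|\psi(v)|^2\le BD'.$$

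The parked states contribute at most $BD$ to $\|\psi\|^2$. If $g$ is the restriction of $\phi$ to resting states, the right side of (2.4) is at most $2BD+2B^2D'$. Hence

$$\operatorname{Var}\phi\le6BD+6B^2D'. \tag{2.5}$$

We next show that

$$\|zf-\widetilde Kf\|\ge c\|f\|/B\qquad\text{for $|z|=1$ and complex $f$ of mean zero.} \tag{2.6}$$

Take $\|f\|=1$, and write $r=zf-\widetilde Kf$ and $s=B\|r\|$. Then

$$\sum_{u,v}Q(u,v)|f(v)-zf(u)|^2=2\operatorname{Re}\langle r,zf\rangle\le 2s/B,$$

and the moving states contribute at most $\|r\|^2$ to this sum. By (2.5), $\operatorname{Var}|f|\le12s+6s^2$. If $s$ is small, the restriction of $f$ to the parked states thus has norm at least $1/4$. At a parked state $u$ over $x$,

$$(1-1/B)(z-1)f(u)=\big(f(x)-zf(u)\big)/B+r(u).$$

Taking norms gives $B|z-1|\le8(\sqrt{2s}+s)$. So $s'=B\|f-\widetilde Kf\|$ is also small. But (2.5) applied to $f$ gives $1\le12s'+6s'^2$. Hence $s$ is bounded below by an absolute constant, which is (2.6).

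Finally, let $f_i=\min(i,2t-i)\widetilde K^if$ for $0\le i\le2t$, and $f_i=0$ otherwise. Parseval's identity and (2.6) give

$$\tfrac23t^3\|\widetilde K^{2t}f\|^2\le\sum_i\|f_i\|^2\le CB^2\sum_i\|f_{i+1}-\widetilde Kf_i\|^2\le CB^2t\,\|f\|^2 .$$

Take $t$ to be a large multiple of $B$. ◇

### 2.2 Why the exponent is $k/(k-1)$

The following heuristic guides both proofs. One copy of each vertex carries the unused flow, including the current that returns against the rides. This leaves $k-1$ copies for rides.

Suppose rides of length $\tau$ are placed independently, covering a fraction $\delta$ of the vertices. A given ride finds $k-1$ others already present at about $\tau\delta^{k-1}$ of its vertices. So $\delta$ can be about $\tau^{-1/(k-1)}$. The walk then spends a fraction $\delta$ of its time riding, and relaxes in time $\tau/\delta=\tau^{k/(k-1)}$.

## 3 What $k$ copies can always achieve

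**Theorem 1** *For the walk $K$ on any connected graph with degrees at most $\Delta$, and every $k\ge2$,*

$$\tau_k\ \le\ \big(\Delta\log(3\tau_\infty)\big)^{C}\ \tau_\infty^{\,k/(k-1)} .$$

The case $k=2$ follows from (2.2), so assume $k\ge3$ and write $\tau=\tau_\infty$. We first extract paths from an optimal lift. We then divide the graph into trees, and keep just enough paths to join the trees into an expander.

### 3.1 Sampling paths

A union bound over the graph would introduce $\log n$. The following form of the local lemma avoids this.

**Lemma 2** *Attach independent random variables to the nodes of a finite graph with degrees at most $d$, where $d\ge2$. For each connected set $A$ of nodes, let $F_A$ be an event determined by the variables within distance one of $A$, with $P(F_A)\le d^{-9|A|}$. Then with positive probability no $F_A$ occurs.*

**Proof:** Put $y_A=(4ed^4)^{-|A|}$. A node lies in at most $(ed)^j$ connected sets of size $j$. The sum of $y_{A'}$ over sets $A'$ within distance two of $A$ is therefore at most $|A|(d^2+1)/(4d^3-1)\le|A|/2$. Taking the product over these sets,

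$$y_A\prod_{A'}(1-y_{A'})\ge(4e^2d^4)^{-|A|}\ge P(F_A).$$

This is the hypothesis of the general Lovász local lemma [1]. ◇

We also use two Chernoff bounds for sums of independent indicators. A sum with mean at most $\lambda$ exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$. A sum with mean at least $\lambda$ falls below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

**Lemma 3** *There is an integer $a\le C\tau\log\Delta$ and a family of simple paths of length at most $\tau$, with repetitions allowed, such that:*

*(i) each vertex is the start of $a$ paths, is the end of at most $2a$, and lies on at most $4a\tau$;*

*(ii) if $|A|\le n/2$, at least $a|A|/8$ paths start in $A$ and end outside it.*

**Proof:** Run an optimal lift from stationarity for $\tau$ steps, conditioned on $X_0=v$. Project the trajectory and erase its loops. Draw $a$ such paths independently for each $v$.

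By stationarity, the expected number ending at a given vertex is $a$, and the expected number containing it is at most $2a\tau$. By (2.1), the expected number in (ii) is at least $a|A|/4$. So (i) fails at a given vertex with probability at most $2e^{-a/3}$, and (ii) fails for a given $A$ with probability at most $e^{-a|A|/32}$.

Apply Lemma 2 to the graph joining vertices at distance at most $\tau$. Its degrees are at most $\Delta^{\tau+1}$, so a large multiple of $\tau\log\Delta$ suffices for $a$. This gives (i), and gives (ii) for sets connected in that graph. For other sets, add over components, since a path cannot start in one component and end in another. ◇

### 3.2 Trees and wires

Let $m=\lceil C_1\log(\Delta\tau)\rceil$, with $C_1$ a large absolute constant. We may assume $k\le m$, because $\tau_k$ is nonincreasing in $k$ and $\tau^{1/(m-1)}\le e$. Set

$$M=801\Delta km,\qquad \delta=\frac{\tau^{-1/(k-1)}}{60Mm},\qquad T=\left\lceil\frac{256km\tau}{\delta}\right\rceil .$$

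Since $T$ is bounded by a fixed polynomial in $\Delta$, $m$ and $\tau$, we can choose $C_1$ so that

$$\log T\le m,\qquad 3e^{-m}\le(16\Delta Ta\tau^2)^{-9}. \tag{3.7}$$

Assume in this subsection that $n>2T$. In a rooted tree, the *root path* of a vertex is the path from it to the root, including both ends.

**Lemma 4** *The vertices can be partitioned into rooted subtrees of $G$, each having between $T$ and $2\Delta T$ vertices, so that every root path has at most $9\tau m$ vertices.*

**Proof:** By the edge bound following (2.1), a ball with fewer than $T$ vertices grows by a factor of at least $1+1/(2\tau)$ when its radius increases by one. Every ball of radius $r=\lceil3\tau\log T\rceil$ thus has at least $T$ vertices.

Take a maximal set of vertices at mutual distances greater than $2r$, and a shortest-path forest rooted at this set. Each tree has at least $T$ vertices and depth at most $2r$. While some tree has more than $2\Delta T$ vertices, detach the subtree of a lowest vertex whose subtree has at least $T$ vertices. The detached part has at most $\Delta T$ vertices, so the remainder is still large enough. ◇

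For $x$ in a tree $S$, let $\iota(x)$ be the fraction of the vertices of $S$ whose root path contains $x$. Then $\sum_{x\in S}\iota(x)\le9\tau m$.

We now join the trees by paths called *wires*. A vertex is *full* if it is interior to $k-1$ wires. A full vertex has no copy left for travel along its tree, so we must control where such vertices occur.

**Lemma 5** *There is a family of wires, each of length at most $\tau$, such that:*

*(i) no vertex is interior to $k$ wires, and at least half the vertices lie on no wire;*

*(ii) each tree contains at most $M$ wire ends, counted with multiplicity, and their root paths contain no full vertex;*

*(iii) in each tree, the sum of $\iota(x)$ over full vertices is less than one;*

*(iv) however the trees are divided into two classes, the number of wires joining the classes is at least the number of trees in the smaller class.*

**Proof:** From the paths of Lemma 3, discard those with both ends in one tree. Trim each remaining path so that it runs from its last vertex in its initial tree to the next vertex in its final tree. A trimmed path has no interior vertex in either of these trees. We say that it *passes through* the other trees it meets.

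Keep each path independently with probability $p=\delta/(4a\tau)$. Call two trees adjacent if some trimmed path, kept or not, meets both. This adjacency graph has degrees at most $16\Delta Ta\tau^2$. We consider three kinds of failure.

First, let $\mathcal A$ be a connected set of trees covering at most $n/2$ vertices. The expected number of kept paths that start in $\mathcal A$ and end outside it is at least $8km|\mathcal A|$. The probability that there are fewer than $4km|\mathcal A|$ is at most $e^{-km|\mathcal A|}$.

Second, the expected number of kept paths with an end in a tree $S$ is at most $3ap|S|\le400\Delta km$. The probability that there are more than $800\Delta km$ is at most $e^{-m}$.

For the third kind, condition on which paths with an end in $S$ are kept, and suppose there are at most $800\Delta km$ of them. Let $R$ be a set of at most $km$ paths passing through $S$. Mark the ends in $S$ of kept paths, and the first vertex in $S$ of each path in $R$. Let $U(R)$ be the union of the root paths of the marked vertices. There are at most $M$ marked vertices, so $|U(R)|\le9\tau mM$.

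For a set $\Gamma$ of $k$ or $k-1$ paths passing through $S$, none of them in $R$, let $I(\Gamma)$ be the set of their common vertices in $S$. Define

$$Y_R(\Gamma)=\begin{cases}|I(\Gamma)| & \text{if }|\Gamma|=k,\\[2pt] \sum_{x\in I(\Gamma)}\big(\iota(x)+1\{x\in U(R)\}\big)&\text{if }|\Gamma|=k-1.\end{cases}$$

At most $4a\tau$ paths contain any vertex, so

$$\sum_\Gamma p^{|\Gamma|}Y_R(\Gamma)\le2\Delta T\delta^k+9\tau m(1+M)\delta^{k-1}\le19Mm\tau\delta^{k-1}<1/e. \tag{3.8}$$

Call a set $R$ of kept paths *adequate* if the sum of $Y_R(\Gamma)$ over sets $\Gamma$ of kept paths is less than one. The third failure is that $S$ has no adequate set of size at most $km$. In that case, summing over one set at a time shows that

$$\sum_{\Gamma_1,\ldots,\Gamma_m}\ \prod_{i=1}^mY_{\Gamma_1\cup\cdots\cup\Gamma_{i-1}}(\Gamma_i)\ \ge\ 1,$$

where the sum is over sequences of disjoint sets of kept paths. By independence and (3.8), the left side has conditional expectation at most $e^{-m}$. This bounds the probability of the third failure.

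Attach to each tree the coins of the paths that start there. By (3.7) and Lemma 2, some outcome has no failure. Fix it, and choose an adequate set $R_S$ for each tree $S$. Stop each kept path at the first vertex that lies in a tree $S$ for which the path belongs to $R_S$, if there is such a vertex. The resulting paths are the wires.

Every wire end is marked, and every wire with an interior vertex in $S$ comes from a kept path outside $R_S$. Adequacy therefore gives (ii), (iii) and the first part of (i). The wires cover at most $2\tau\cdot800\Delta km\cdot n/T\le7\Delta\delta n\le n/2$ vertices, which completes (i).

For (iv), let $\mathcal A$ be a class covering at most $n/2$ vertices. Adding over its components, at least $4km|\mathcal A|$ kept paths start in $\mathcal A$ and end outside it. At most $km|\mathcal A|$ of them are stopped in $\mathcal A$. All the others give wires joining the two classes. ◇

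### 3.3 Proof of Theorem 1

If $n\le2T$, use one rooted spanning tree and no wires. Otherwise use Lemmas 4 and 5. Each wire is a ride of weight one.

No root is full, by Lemma 5(iii). For a vertex $v$ other than a root, let $v^*$ be its nearest strict ancestor that is full or is the root. For full $v$, let $\sigma(v)$ be the sum of $\iota(x)$ over full vertices $x$ with $x^*=v^*$. For each $v$ other than a root, add a ride up its tree $S$ from $v$ to $v^*$, with weight

$$w(v)=\frac1{|S|}+1\{v\text{ is a wire end}\}+1\{v\text{ is full}\}\frac{\iota(v)}{\sigma(v)} .$$

These tree rides give no tail at a full vertex, and at most one tail elsewhere. Since $k\ge3$, condition (a) of Lemma 1 holds. All tree rides using the edge from $v$ to its parent end at $v^*$, and their total weight is at most $M+2$. At most $M+k-1$ wires use any edge. So (b) holds with $\omega=3M$.

It remains to check (c). Fix a tree $S$ with root $\rho$, and let $\mathcal E_S$ be the contribution of its tree rides to $\mathcal E(g)$. The first two terms of $w(v)$, with Lemma 5(ii), give

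$$\sum_{v\ne\rho}|g(v)-g(v^*)|^2\le|S|\,\mathcal E_S,\qquad \sum_{v\text{ a wire end}}|g(v)-g(\rho)|^2\le\mathcal E_S . \tag{3.9}$$

Now $g(v^*)-g(\rho)$ is the sum of $g(x)-g(x^*)$ over the full strict ancestors $x$ of $v$. The vertices $x^*$ are distinct, so the numbers $\sigma(x)$ sum to less than one. Hence

$$|g(v^*)-g(\rho)|^2\le\sum_x\frac{|g(x)-g(x^*)|^2}{\sigma(x)}\le\sum_x\frac{w(x)}{\iota(x)}|g(x)-g(x^*)|^2 .$$

Each $x$ is an ancestor of at most $\iota(x)|S|$ vertices. Summing over $v$,

$$\sum_{v\ne\rho}|g(v^*)-g(\rho)|^2\le|S|\,\mathcal E_S. \tag{3.10}$$

Let $\bar g$ be the average of $g$ over the roots. Apply Cheeger's inequality to the graph whose nodes are the trees and whose edges are the wires. With Lemma 5 and (3.9), this gives

$$\sum_\rho|g(\rho)-\bar g|^2\le2M\sum_{\text{wires}}|g(\rho)-g(\rho')|^2\le6M^2\mathcal E(g), \tag{3.11}$$

where $\rho$ and $\rho'$ are the roots of the trees that a wire joins.

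By (3.9)–(3.11), both $\sum_v|g(v)-\bar g|^2$ and $\sum_v|g(v^*)-\bar g|^2$ are at most $C\Delta TM^2\mathcal E(g)$. In the second sum of (2.3), counting edge by edge shows that the tree rides contribute at most $(M+2)\sum_v|g(v^*)-\bar g|^2$. The wires contribute at most $C\tau M^3\mathcal E(g)$.

So (c) holds with $\Theta=C\Delta TM^3$, and Lemma 1 gives $\tau_k\le C\Delta^2TM^4$. Substituting the values of $T$ and $M$ proves the theorem. ◇

## 4 Graphs on which $k$ copies can do no better

**Theorem 2** *For every $k\ge2$ and every odd $L\ge3$, there is a connected graph with degrees at most $\Delta=2k+3$ for which*

$$\tau_1\ge cL^2,\qquad \tau_{k+1}\le Ck^2L,\qquad \tau_k\ \ge\ \frac{c\,L^{k/(k-1)}}{(\log L)^2}.$$

Together the two theorems show that the worst-case exponent on graphs of bounded degree is exactly $k/(k-1)$. For $k=2$, Theorem 2 and (2.2) show that the reversible walk takes order $L^2$ steps and the best lift with three copies takes order $L$. Every lift with two copies takes at least order $L^2/(\log L)^2$.

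The graph is built from lines that meet $k$ at a time. Nearby lines point in almost orthogonal directions, so a lift makes rapid progress only by staying on a line. We will show that $k$ copies cannot support this on all $k$ lines at a vertex. Because the meetings are random, only a few lines can then be used. The parameters of Section 3 are no longer needed, and we reuse their letters.

### 4.1 The construction

Put $R=100L^2$, and choose $D$ so large that $(k\Delta^{R+1})^2e^{-D/(2R^2)}\le1/1000$. Let $h$ be a large multiple of $k$.

For each $\xi\in\mathbb Z_L^D$, each *velocity* $b\in\{-1,1\}^D$, and each $s\in\{1,\ldots,L-1\}$, make $h$ *lines*. Such a line is a sequence of $s+1$ *pins*, with positions $\xi,\xi+b,\ldots,\xi+sb$. Every position has the same number $P$ of pins, and all velocities are equally represented among them.

At each position place a *fiber* of $2P/k$ vertices, half of which are called *crossings*. Assign the pins at that position to its crossings uniformly at random, $k$ to each, independently for different positions. Join the crossings of consecutive pins on a line by an edge.

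On each fiber also place a fixed cubic graph with girth greater than $2R+1$ and edge expansion bounded below by an absolute constant. Such graphs exist for all large even sizes. Indeed, a random cubic graph has this girth with probability bounded away from zero [5], and has such expansion with probability tending to one [6].

Let $N$ be the number of crossings, so there are $kN$ pins and $n=2N$ vertices. Write $\xi(x)$ for the position of $x$.

The universal cover of this graph is a tree. We call the lifts of lines to this tree lines as well. A vertex is *good* if any two distinct lines meeting the ball of radius $R$ about it in the cover have velocities with $|b\cdot b'|\le D/R$.

For a set $A$ of pins, let $\delta(A)=|A|/(kN)$. Let $Z(A)$ be the number of crossings all of whose pins lie in $A$. Let $r(A)$ be the number of maximal runs of consecutive pins of $A$ along lines.

**Lemma 6** *For large $h$, there is an assignment of pins for which at least 99 percent of the vertices are good, and every set $A$ of pins satisfies*

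$$N\delta(A)^k\le2Z(A)+8\,r(A)\log L+6kN/L^2. \tag{4.12}$$

**Proof:** Explore the ball about a vertex, revealing the assignment as needed. The number of pins revealed is bounded as $h\to\infty$. With probability tending to one, each new line edge leads to a vertex whose distance within its fiber from all vertices already seen exceeds $2R$. In that case no cycle is closed.

Each new line is found through a pin that is uniform among the unrevealed pins at its position. The velocities found, at most $k\Delta^{R+1}$ in number, are therefore asymptotically independent and uniform. By Hoeffding's inequality and the choice of $D$, the vertex is bad with probability at most $1/1000+o(1)$. The first claim thus fails with probability at most $1/10+o(1)$.

Now fix $A$. Suppose it contains a fraction $p$ of the pins at some position, and let $Z'$ be the contribution of that position to $Z(A)$. The places occupied by these pins are distributed as an independent sample at rate $p$, conditioned on having size $pP$. The conditioning event has probability at least $1/(P+1)$. Hence

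$$E\,e^{-Z'}\le(P+1)\exp(-0.6\,p^kP/k).$$

Multiplying over positions and using the convexity of $p^k$ gives

$$E\,e^{-Z(A)}\le(P+1)^{L^D}\exp\big(-0.6N\delta(A)^k\big).$$

A set is determined by the first and last pins of its runs, so $\sum_AL^{-4r(A)}\le(1+L^{-2})^{2kN}$. By Markov's inequality, the probability that some $A$ has

$$Z(A)<0.6N\delta(A)^k-4r(A)\log L-3kN/L^2$$

is at most $(P+1)^{L^D}e^{-kN/L^2}$. This tends to zero as $h\to\infty$. ◇

Fix such an assignment.

### 4.2 One copy, and $k+1$ copies

The functions $f_i(x)=\exp(2\pi\sqrt{-1}\,\xi_i(x)/L)$, for $1\le i\le D$, have mean zero and modulus one. They change by at most $2\pi/L$ along an edge. The spectral gap of $K$ is therefore at most $C/L^2$, and $\tau_1\ge cL^2$.

Next, take every line as a ride of weight one. Conditions (a) and (b) of Lemma 1 hold with $k+1$ copies and $\omega=1$. Given $g$, let $\bar g$ be its average, and let $\phi(\xi)$ be its average on the fiber at $\xi$. Expansion of the fibers gives

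$$\sum_x|g(x)-\phi(\xi(x))|^2\le C\mathcal E(g).$$

Consider the step $\xi\to\xi+sb$, with $b$ uniform and $s$ uniform on $\mathbb Z_L$. Its eigenvalue at a character $\chi\ne0$ is $P\{\chi\cdot b\equiv0 \bmod L\}$. This is at most $1/2$, since $L$ is odd and reversing one coordinate of $b$ changes $\chi\cdot b$ by $\pm2\chi_i$. So $\operatorname{Var}\phi$ is at most the mean squared difference of $\phi$ between the two ends of a line.

Let $n'$ be the number of lines. Each vertex is an end of at most $k$ lines, so $n'\operatorname{Var}\phi\le Ck\,\mathcal E(g)$. Also $n\le Ln'$, and the final pins of lines are equally spread over the positions. It follows that (2.3) holds with $\Theta=CkL$. In particular the graph is connected, and Lemma 1 gives $\tau_{k+1}\le Ck^2L$.

### 4.3 Currents along lines

Fix any lift with at most $k$ copies. Run it on the universal cover, where $\mu$ is still an invariant measure. Let $t\ge1$, and let $T$ be an independent geometric time on $\{0,1,\ldots\}$ with mean $t$. For vertices $x,y$ of the cover, put

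$$\nu(x,y)=\frac1t\sum_{u\text{ over }x}\mu(u)\,P_u\{X_T=y\}.$$

We regard $\nu(x,y)$ as a weight on the geodesic from $x$ to $y$.

A directed edge $e$ divides the cover into a part $e^-$ behind it and a part $e^+$ ahead of it. Under $\mu$, the expected number of passages across $e$ before time $T$ is $t$ in each direction. Therefore

$$\nu(e^-,e^+)=\nu(e^+,e^-)\le1. \tag{4.13}$$

For a line $\ell$ with vertices $x_0,\ldots,x_s$, let $p_\ell(x)$ be the index of its vertex nearest to $x$. Put

$$W_\ell=\sum_{x,y}\nu(x,y)\,\big(p_\ell(y)-p_\ell(x)\big)^2 .$$

This is the weighted sum of $|I|^2$, where $I$ is the interval of edges that a geodesic shares with $\ell$. Let $W$ be the sum of $W_\ell$ over the lines of the finite graph, using any one lift of each.

**Lemma 7** *There is a function $j$ from pins to $[0,L]$ such that*

$$\sum_{\text{pins}}j=\frac W2,\qquad \sum_{\text{pins}}\big(j^2-j_-^2\big)_+\le9W,\qquad \sum_{\text{crossings }x}\ \min_{\text{pins at }x}j^2\le4kW .$$

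*Here $j_-$ is the value at the preceding pin of the line, or zero if there is none.*

**Proof:** For bounded $\phi$ on the vertices of the cover, let $H(u)=E_u\phi(X_T)$. Then $\widetilde KH-H=(H-\phi)/t$. The *current* of $\phi$ on a directed edge $e=(x,y)$ is

$$J(e)=\sum_{u\text{ over }x}\ \sum_{v\text{ over }y}\big[q(u,v)H(v)-q(v,u)H(u)\big].$$

It changes sign when $e$ is reversed, and vanishes for constant $\phi$. Its sum over the edges leaving $x$ is $\sum_z\nu(x,z)(\phi(z)-\phi(x))$.

If $\phi$ is the indicator of a set $A$ disjoint from $e^-$, then summing over $x\in e^-$ gives $J(e)=\nu(e^-,A)$. The sums converge absolutely, because $H$ is $\mu$-summable over $e^-$ by (4.13). Taking complements, $J(e)=-\nu(e^-,A^c)$ if $A$ contains $e^-$.

Let $H_\ell$ and $J_\ell$ correspond to $\phi=p_\ell$. This function is the sum of the indicators of $e_0^+,\ldots,e_{s-1}^+$, where $e_a=(x_a,x_{a+1})$. Hence

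$$J_\ell(e_a)=\sum_{i\ge a}\nu(e_a^-,e_i^+)+\sum_{i<a}\nu(e_a^+,e_i^-). \tag{4.14}$$

Let $j$ equal $J_\ell(e_a)$ at pin $a$ of $\ell$, and zero at the final pin. By (4.13), $0\le j\le L$.

*The first sum.* A geodesic crossing an interval $I$ forward contributes its weight times $|I|(|I|+1)/2$ to the sum of (4.14) over $a$. One crossing backward contributes its weight times $|I|(|I|-1)/2$. The linear terms cancel by (4.13), leaving $W_\ell/2$.

*The second sum.* By (4.14), $j-j_-\le1+\beta_a$ at pin $a$, where $\beta_a$ is the weighted sum of $|I|$ over forward intervals whose first edge is $e_a$. So $(j^2-j_-^2)_+\le2j(1+\beta_a)$. Also, $j$ is at most the weighted sum of $|I'|$ over all intervals $I'$ containing $e_a$. Thus $\sum_aj\beta_a$ is at most the weighted sum of $|I||I'|$ over pairs in which $I$ is forward and begins in $I'$.

Pairs with $|I'|\le|I|$ contribute at most $2W_\ell$, since the total weight through an edge is at most two. For given $I'$, the shorter intervals $I$ lie within a stretch of $2|I'|$ edges, so their weighted total length is at most $2|I'|$. These pairs also contribute at most $2W_\ell$. The sum over the line is therefore at most $W_\ell+8W_\ell$.

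*The third sum.* We need two preliminary bounds. Let $e$ be a *side edge* of $\ell$, meaning that it is not in $\ell$ but points into a vertex of $\ell$. The formulas for indicators give

$$J_\ell(e)=\sum_{x\in e^-,\ y\in e^+}\nu(x,y)\big(p_\ell(y)-p_\ell(x)\big).$$

The sets $e^-$ for different side edges are disjoint. By (4.13) and the Cauchy–Schwarz inequality,

$$\sum_{\text{side edges }e}J_\ell(e)^2\le W_\ell. \tag{4.15}$$

Next, consider the martingale of conditional expectations of $p_\ell(X_T)$. At each step taken before $T$, its increment is that of $H_\ell$. The expected sum of these squared increments is thus at most $E_u(p_\ell(X_T)-p_\ell(X_0))^2$. Summing against the invariant measure $\mu$ and dividing by $t$,

$$\sum_{u,v}q(u,v)\big(H_\ell(v)-H_\ell(u)\big)^2\le W_\ell. \tag{4.16}$$

The number of copies now enters. Let $\ell_1,\ldots,\ell_k$ be the lines through a crossing $x$. We may assume that none has its final pin at $x$, since otherwise the minimum is zero. Because $x$ has at most $k$ copies, some nontrivial combination $\sum_i\alpha_iH_{\ell_i}$ is constant on them.

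Reorder the lines so that $|\alpha_1|$ is largest, and let $e=(x,y)$ be the next edge of $\ell_1$. With $u$ ranging over the copies of $x$ and $v$ over those of $y$, write

$$J_{\ell_i}(e)=\sum_{u,v}\big[q(u,v)-q(v,u)\big]H_{\ell_i}(u)+\varepsilon_i,\qquad \varepsilon_i=\sum_{u,v}q(u,v)\big(H_{\ell_i}(v)-H_{\ell_i}(u)\big).$$

The net flow across $e$ is zero, so the first terms cancel in our combination. Thus $\sum_i\alpha_iJ_{\ell_i}(e)=\sum_i\alpha_i\varepsilon_i$, and

$$\min_{\text{pins at }x}j^2\ \le\ J_{\ell_1}(e)^2\ \le\ 2k\Big(\sum_{i\ge2}J_{\ell_i}(e)^2+\sum_i\varepsilon_i^2\Big).$$

For $i\ge2$, the reverse of $e$ is a side edge of $\ell_i$. Since $e$ carries flow one, $\varepsilon_i^2$ is at most the contribution of $e$ to (4.16) for $\ell_i$. All these quantities are invariant under deck transformations. Summing over the crossings of the finite graph and grouping terms by line, (4.15) and (4.16) give the bound $4kW$. ◇

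**Lemma 8** *Every lift with at most $k$ copies satisfies $W\le CkN\,L^{(k-2)/(k-1)}(\log L)^2$, for every $t\ge1$.*

**Proof:** Put $w=W/N$. We may assume $w\ge4k$. Let $A_\lambda$ be the set of pins with $j>\lambda$, and let $\delta_\lambda=\delta(A_\lambda)$. Lemma 7 says that

$$\int_0^L\delta_\lambda\,d\lambda=\frac w{2k},\qquad \int_0^L2\lambda\,r(A_\lambda)\,d\lambda\le9W,\qquad \int_0^L2\lambda\,Z(A_\lambda)\,d\lambda\le4kW .$$

Multiplying (4.12) by $\lambda$ and integrating gives

$$\int_0^L\lambda\,\delta_\lambda^k\,d\lambda\le4kw+36w\log L+3k\le25kw\log L .$$

We also have $\int_1^L\lambda^{-1/(k-1)}d\lambda\le L^{(k-2)/(k-1)}\log L$. By Hölder's inequality,

$$\Big(\frac w{4k}\Big)^k\le\Big(\int_1^L\delta_\lambda\,d\lambda\Big)^k\le25kw\,L^{k-2}(\log L)^k .$$

Solving for $w$ proves the lemma. ◇

### 4.4 Proof of Theorem 2

Only the bound on $\tau_k$ remains. Let $t$ be the relaxation time of a lift with at most $k$ copies. We may assume $t\le L^2$. Start the lift from stationarity, and let $T$ be geometric with mean $t$.

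For $s\ge t$, the definition of relaxation time gives $E|f_i(X_s)-f_i(X_0)|^2\ge1$. Since $P\{T\ge t\}\ge1/e$, the random variable

$$V=\frac1D\sum_{i=1}^D|f_i(X_T)-f_i(X_0)|^2$$

has mean at least $1/e$. It is always at most $4$.

With probability at least $0.98$, the vertex $X_0$ is good and $T\le R$. On this event, follow the walk in the cover and put $d_\ell=p_\ell(X_T)-p_\ell(X_0)$. At most $R$ of these numbers are nonzero. Edges within fibers do not change the position, so the total change in position is $\sum_\ell d_\ell b_\ell$, where $b_\ell$ is the velocity of $\ell$. Goodness gives

$$V\le\frac{4\pi^2}{L^2D}\Big|\sum_\ell d_\ell b_\ell\Big|^2\le\frac{4\pi^2}{L^2}\Big[\sum_\ell d_\ell^2+\frac1R\Big(\sum_\ell|d_\ell|\Big)^2\Big]\le\frac{8\pi^2}{L^2}\sum_\ell d_\ell^2 .$$

By invariance under deck transformations, summing over one lift of each starting state and all lines is the same as summing over all starting states and one lift of each line. So $E\sum_\ell d_\ell^2=tW/(2\Delta n)$. It follows that

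$$\frac1e-0.08\le\frac{2\pi^2\,t\,W}{\Delta NL^2}.$$

Lemma 8 now gives $t\ge cL^{k/(k-1)}/(\log L)^2$. ◇

## 5 Relationships to other work

Chen, Lovász and Pak [8] showed that lifts attain the inverse conductance $1/\Phi$ as a mixing time, up to logarithmic factors that grow with the size of the state space. Their construction uses an unbounded number of copies. The closest earlier work on economizing is by Jung, Shah and Shin [14]. For a chain with $E$ transitions, they obtain the same speed from a lift with about $E/\Phi$ transitions, again up to such factors. For uniform walks of bounded degree, and for relaxation time, Theorem 1 needs only about $\log\tau_\infty$ copies per state. Apers, Sarlette and Ticozzi [3] study how other constraints, such as initialization and invariance, affect the attainable speed. We know of no earlier sharp trade-off between speed and the number of copies.

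Lifts that remember the last step are studied by Diaconis and Miclo [10], and on discrete tori by Eberle and Lörler [12]. The skew detailed balance construction of Turitsyn, Chertkov and Vucelja [18] uses two copies. Theorem 2 covers every two-copy lift in the sense of Section 2, whether or not it has that symmetry. There is a contrast here with linear iterations that may use negative coefficients, for which a single extra memory variable already gives square-root acceleration [16].

Several tools are borrowed. Exponents inverse to the allowed congestion are familiar from randomized rounding of flows [15]. Random incidence structures give lower bounds for routing with bounded congestion in Andrews et al. [2], and Section 4.1 follows that idea. A lift need not follow paths at all, since it can split, merge and backtrack. Lemma 7 is what lets a packing argument apply to it nonetheless.

Grouping vertices into trees is standard in routing [7]. The use of the local lemma over connected sets follows Bilu and Linial [4], and the treatment of the third failure in Lemma 5 adapts the deletion method of Janson and Ruciński [13]. The last step of Lemma 1 is a discrete version of the passage from resolvent bounds to decay in Wei [19].

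## 6 Scope and limitations

Theorem 1 is an existence result. Its construction uses global knowledge of the graph, so it does not itself provide a practical sampler. It assumes a uniform stationary distribution, and its bound grows with the degree. We have not proved a version for non-uniform distributions, and have not tried to optimize the logarithmic factors.

Both theorems concern relaxation time. Passing to total variation distance from a fixed starting state can cost a factor logarithmic in the size of the space. The graphs of Theorem 2 have more than $L^D$ vertices, with $D$ at least of order $L^6$, so we do not claim the same separation for total variation mixing times. Nor does Theorem 2 exclude better exponents when powers of $\log n$ are allowed. The precise trade-off between memory, speed and the size of the space is not settled here.

Finally, the hard graphs were designed for the purpose. It would be useful to know whether natural sampling problems show the same dependence on memory.
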